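# When is verifiability commitment?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender learns covertly and at no cost about one of finitely many states, and her posterior belief determines which claims she can make. I characterize the verifiability structures that always admit an equilibrium at least as good for her as her best cheap-talk equilibrium. With state-independent preferences they are exactly the *gapless* ones: if some type can prove a lower bound on an expectation, every type below that bound can prove that her expectation is no lower than it is. Under a strict version of this property and a restriction on off-path beliefs, every equilibrium solves a Bayesian persuasion problem in which the sender's payoff is capped. This yields a formula for her value, running from the quasiconcave to the concave envelope, and an exact ranking of such structures. With state-dependent preferences, the gapless structures remain the answer for two states. With three or more, only cheap talk and the structures that deliver the full-commitment value survive.

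## 1 Introduction

An adviser who does her own research can choose both what to find out and what to say about it. If nothing she says can be checked, her advice is cheap talk. If her findings must be disclosed, she is in the position of a Bayesian persuader. Audits, certificates and disclosure rules usually put her somewhere in between, and it is tempting to regard them as giving her some commitment power.

Escudé (2025) made this idea precise. His sender learns covertly, and the messages available to her depend on her posterior belief. With two states and a sender who wants the receiver's belief to be high, he shows that more verifiability benefits her, provided she can already prove news better than the prior. He also points out two limits. The equilibrium argument depends on the binary state and the monotone payoff. And without the proviso, verifiability can leave the sender worse off than cheap talk.

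Commitment power never has that effect, since a committed sender can reproduce any cheap-talk outcome. So which forms of verifiability act as commitment, and what do they commit the sender to? I study these questions for any finite number of states and without monotonicity. I retain the assumptions that learning is free and unrestricted and that beliefs determine messages.

### 1.1 Example and overview of the results

A buyer can purchase product 1, product 2 or neither. The state is 0, 1 or 2, with prior $(2/3,1/6,1/6)$. Product $i$ is worth $1$ to the buyer in state $i$ and $-1$ otherwise. His adviser earns a commission of 1 on product 1 and of 3 on product 2.

With cheap talk the adviser earns nothing. With commitment she splits the prior equally among
$$
(1,0,0),\qquad (\tfrac12,\tfrac12,0),\qquad (\tfrac12,0,\tfrac12),
$$
and earns $4/3$.

Now suppose she learns covertly and reports her belief to an auditor. The auditor blocks false reports but has a *blind spot*: an adviser who is certain of state 1 can get any report through.

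The commitment outcome is no longer an equilibrium. In that outcome, a unit of probability of state 1 is mixed with a unit of state 0 and yields two sales of product 1, worth 2 in total. The adviser could instead isolate state 1 and use the blind spot to sell product 2, earning 3.

The temptation disappears if the buyer follows a recommendation of product 2 only with probability $2/3$, so that it is worth 2. The same split is then an equilibrium, and the adviser earns 1. This is what she would earn with full commitment if her commission were capped at 2.

**Capped persuasion.** In any equilibrium, states have shadow prices, and each message is sent only by the cheapest types able to send it. I call an equilibrium *wary* if the receiver reads unexpected messages in the same way. Theorem 1 shows that the example is general. If preferences are state-independent and the structure is *strictly gapless*, every wary equilibrium solves a persuasion problem with a capped payoff. The best one uses the highest cap that could be paid for some claim without tempting the sender to seek that claim out. Strictly gapless structures include audits with arbitrary blind spots, and all languages in which a provable claim can be freely weakened.

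**Harmless verifiability.** Call a structure *harmless* if, in every problem, some equilibrium is as good for the sender as her best cheap-talk equilibrium. Theorem 2 shows, with no refinement, that for state-independent preferences the harmless structures are exactly the gapless ones. Each of them proves the same lower bounds as some menu of audits with blind spots. Theorem 3 identifies all structures that improve on a given strictly gapless one when wary equilibria are compared.

**State-dependent preferences.** Theorem 4 completes the classification, again with no refinement. The harmless structures are as follows.

| Sender's preferences | Two states | Three or more states |
|---|---|---|
| State-independent | gapless | gapless |
| State-dependent | gapless | cheap talk, or those that always deliver the full-commitment value |

### 1.2 Literature

The model, the notion of a lowest-consistent type and the question of comparing structures come from Escudé (2025). My comparative statics complement his. He ranks structures that may have gaps, in binary monotone problems satisfying his proviso. Section 4.3 shows that this ranking fails with three states. Lowest-consistent types are related to the worst-case types of Seidmann and Winter (1997) and Hagenbach, Koessler and Perez-Richet (2014). Ben-Porath, Dekel and Lipman (2018) and DeMarzo, Kremer and Skrzypacz (2019) study covert choices followed by disclosure.

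The two ends of my formula are the values found by Kamenica and Gentzkow (2011) and Lipnowski and Ravid (2020). I borrow from the latter the device of moving posteriors toward the prior. The closest precedent for the cap is Lipnowski, Ravid and Shishkin (2022). Their sender announces an experiment publicly and can manipulate its result with some probability, and her value combines a capped concave envelope with a quasiconcave one. Here nothing is announced, the cap is set by the shadow price of a claim, and the class of structures is itself derived from a payoff comparison.

Guo and Shmaya (2021), Nguyen and Tan (2021), Titova and Zhang (2025), Arieli and Stewart (2025) and Dai, Fudenberg and Pei (2026) ask when lying costs or hard evidence deliver the full-commitment payoff. My main concern is the intermediate case. For an exogenously informed sender, Gieczewski and Titova (2026) derive a value formula under rich evidence, and Whitmeyer and Zhang (2026) rank evidence structures in the presence of a mediator.

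The prices I use are those of persuasion duality (see Dworczak and Kolotilin, 2024). Wariness adapts the wary beliefs of McAfee and Schwartz (1994). In and Wright (2018) develop related reasoning for signals of hidden choices.

**Roadmap.** Section 2 sets up the model. Section 3 derives the cap, Section 4 compares structures, and Section 5 allows state-dependent preferences. The longer proofs are in the appendices.

## 2 Model

The state lies in a finite set $\Omega$ with $n\ge2$ elements. Let $\Delta\subset\mathbb R^\Omega$ be the set of beliefs and $\delta_\omega$ the belief certain of $\omega$. A belief is *interior* if it has full support. The common prior $p$ is interior. The sender privately chooses any signal with finitely many realizations. Her resulting belief $s\in\Delta$ is her *type*.

When the receiver's belief is $q$, his possibly mixed best replies give the sender the payoffs in an interval $V(q)=[\underline v(q),v(q)]$. Both endpoints are bounded, $v$ is upper semi-continuous and $\underline v$ is lower semi-continuous. I also assume that favorable tie-breaking can be approximated:
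$$
\text{for every }q\text{ there are }q_k\to q\text{ with }\underline v(q_k)\to v(q).\tag{1}
$$
These conditions hold for any continuous payoff $v=\underline v$. They also hold if the receiver has finitely many actions, each uniquely optimal at some belief. A *problem* is a pair $(V,p)$. Until Section 5, the sender's preferences are therefore state-independent.

A *claim* is a non-empty compact convex set $C\subseteq\Delta$, namely the set of types able to make it. A *verifiability structure* $M$ is a collection of claims that covers $\Delta$ and is closed, hence compact, in the Hausdorff metric. A *message* $m$ consists of a claim $C_m\in M$ and a freely chosen label in $\mathbb N$.

Convexity is only a normalization: a type in the convex hull of a set can learn more and land in the set for sure. Unlike Escudé, I let a type have infinitely many messages.

### 2.1 Lowest types and gaps

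With many states there is no fixed sense in which one belief is lower than another, so I consider all linear orders. For $\lambda\in\mathbb R^\Omega$, a type is *$\lambda$-lowest* in $C$ if it minimizes $\lambda\cdot s$ over $s\in C$. Write $\min_C\lambda$ for the minimum, and let
$$
L_M(\lambda)=\{q: q\text{ is }\lambda\text{-lowest in some }C\in M\},\qquad h_M(\lambda)=\max_{C\in M}\min_C\lambda .
$$

Viewing $\lambda$ as a random variable, $h_M(\lambda)$ is the best lower bound on its expectation that any type can prove. The types in $L_M(\lambda)$ can prove that their expectation is no lower than it really is. With two states and $\lambda$ increasing, $L_M(\lambda)$ is Escudé's lowest-consistent set.

**Definition 1.** $M$ is *gapless* if, for every $\lambda$,
$$
L_M(\lambda)=\{q\in\Delta:\lambda\cdot q\le h_M(\lambda)\}.
$$
It is *strictly gapless* if, for every $\lambda$, each $q$ with $\lambda\cdot q<h_M(\lambda)$ is the only $\lambda$-lowest type in some claim. It is *complete* if $L_M(\lambda)=\Delta$ for every $\lambda$.

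The function $h_M$ is continuous. The set $L_M(\lambda)$ is closed, and it contains all minimizers of $\lambda$ on $\Delta$ because $M$ covers $\Delta$. Hence $M$ is gapless as soon as $L_M(\lambda)$ always contains the *interior* beliefs with $\lambda\cdot q<h_M(\lambda)$. In particular, strictly gapless structures are gapless.

### 2.2 Examples of verifiability structures

**Example 1 (The two benchmarks).** Cheap talk is $M=\{\Delta\}$, with $h_M(\lambda)=\min_\omega\lambda_\omega$. Mandatory disclosure consists of all singletons, with $h_M(\lambda)=\max_\omega\lambda_\omega$. Both are strictly gapless, and the second is complete. ◇

**Example 2 (Audits with blind spots).** After learning, the sender picks an auditor and reports a belief. The auditor blocks false reports unless her type lies in his blind spot $K$. Given a non-empty closed collection $\mathcal K$ of non-empty compact convex blind spots, the *audit structure* is
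$$
M_{\mathcal K}=\{\operatorname{conv}(K\cup\{q\}):K\in\mathcal K,\ q\in\Delta\}.
$$
Here $h_{M_{\mathcal K}}(\lambda)=\max_{K\in\mathcal K}\min_K\lambda$. If $\lambda\cdot q<\min_K\lambda$, then $q$ is the only $\lambda$-lowest type in $\operatorname{conv}(K\cup\{q\})$. So $M_{\mathcal K}$ is strictly gapless. ◇

**Example 3 (Freedom to be vague).** Suppose, in the spirit of Milgrom (1981), that every claim containing a member of $M$ belongs to $M$. For instance, a certifier of limited precision may endorse any true claim that contains all beliefs within a given distance of some belief. The argument of Example 2 shows that $M$ is strictly gapless. ◇

**Example 4 (Bounded distortion of odds).** Suppose the sender can misstate the odds between any two states by a factor of at most $\kappa\ge1$. Report $x\in\Delta$ is then available to the types proportional to $(x_\omega z_\omega)_\omega$ for some $z\in[1,\kappa]^\Omega$.

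This structure is complete, however large $\kappa$ is. Given $q$ and $\lambda$, subtract a constant so that $\lambda\cdot q=0$. Let $z^*_\omega=\kappa$ if $\lambda_\omega<0$ and $z^*_\omega=1$ otherwise, and take $x_\omega$ proportional to $q_\omega/z^*_\omega$. Then $\sum\lambda_\omega x_\omega z_\omega\ge\sum\lambda_\omega x_\omega z^*_\omega=0$ for all $z$. So $q$ is $\lambda$-lowest among the types that can report $x$. ◇

**Example 5 (Finitely many certificates).** If $M\ne\{\Delta\}$, separation gives a $\lambda$ with $h_M(\lambda)>\min_\omega\lambda_\omega$. In a gapless structure, $\min_C\lambda$ must take every value between these two numbers as $C$ varies. So every finite structure other than cheap talk has gaps. ◇

### 2.3 Strategies and solution concept

A *plan* is a finitely supported distribution of pairs $(s,m)$ with $s\in C_m$ and $\mathbb E[s]=p$. It describes both what the sender learns and what she says.

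An *equilibrium* consists of a plan and, for every message $m$, a belief $\beta(m)\in C_m$ and a reward $r(m)\in V(\beta(m))$. The plan must maximize $\mathbb E[r(m)]$ among all plans, and $\beta(m)=\mathbb E[s\mid m]$ on path. Joint deviations in learning and reporting are thus allowed.

**Lemma 1 (Prices).** *Given the rewards, a plan is optimal if and only if there is a* price *$\lambda\in\mathbb R^\Omega$ such that*
$$
r(m)\le\lambda\cdot s\quad\text{for all }m\text{ and }s\in C_m,\quad\text{with equality on the support of the plan.}\tag{2}
$$
*In equilibrium the sender's payoff is $\lambda\cdot p$. Every on-path $\beta(m)$ is $\lambda$-lowest in $C_m$ and satisfies $r(m)=\lambda\cdot\beta(m)$.*

The number $\lambda\cdot s$ is the opportunity cost of generating type $s$. The sender produces each message as cheaply as she can, and on path Bayes' rule makes the receiver recognize this. The following refinement asks him to recognize it off path too.

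**Definition 2.** An equilibrium is *wary* if it has a price $\lambda$ such that $\beta(m)$ is $\lambda$-lowest in $C_m$ for every message $m$.

By the price of a wary equilibrium I mean such a $\lambda$. With two states and an increasing price, wariness is maximal skepticism. Under cheap talk it has no bite: on-path beliefs minimize $\lambda$ on $\Delta$ and average to an interior point, so $\lambda$ is constant.

**Lemma 2 (Existence).** *A wary equilibrium exists for every structure and every problem.*

Both lemmas are proved in Appendix A.

## 3 Capped persuasion

For $t\in\mathbb R$, write $v\wedge t=\min\{v,t\}$ and let
$$
W(t)=\operatorname{cav}(v\wedge t)(p),
$$
where $\operatorname{cav}$ denotes the concave envelope. This is the value of a fully committed sender whose payoff is capped at $t$. It is non-decreasing in $t$.

**Definition 3.** A cap $t$ is *credible* under $M$ if there is a claim $C\in M$ such that raising the capped payoff to $t$ at every belief in $C$ leaves the committed sender's value equal to $W(t)$.

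In words, the top reward $t$ can be attached to some claim without giving the sender a reason to pursue that claim. Appendix B shows that there is a highest credible cap, which I denote by $t_M$.

**Theorem 1 (Verifiability as a cap).** *Fix a problem.*

1. *If $M$ is gapless, some wary equilibrium gives the sender $W(t_M)$.*
2. *If $M$ is strictly gapless, then in every wary equilibrium with price $\lambda$ the cap $t=h_M(\lambda)$ is credible. The distribution of the receiver's beliefs solves the Bayesian persuasion problem with payoff $v\wedge t$, and the sender obtains $W(t)$.*

*In particular, under a strictly gapless structure the sender's highest wary equilibrium payoff is*
$$
\operatorname{cav}(v\wedge t_M)(p).
$$

The proof is in Appendix B. For part 2, note that no message can be rewarded above $h_M(\lambda)$, since every claim can be produced at that cost or less. Any type cheaper than $h_M(\lambda)$ has a claim that a wary receiver attributes to her alone. So the sender is believed whenever her news costs less than the cap, and she is never paid more than the cap.

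Part 1 takes more work, because the cap determines the price, and the price determines the direction of the receiver's skepticism. At an arbitrary credible cap, some claim may force the receiver to pay more than the cap. The proof shows that at the highest credible cap the price can be chosen to prevent this.

### 3.1 The sender's value

Under cheap talk, $t$ is credible exactly when $W(t)=t$, that is, when $p\in\operatorname{conv}\{v\ge t\}$. The largest such $t$ is the quasiconcave envelope $\operatorname{qcav}v(p)$, the cheap-talk value of Lipnowski and Ravid (2020). This cap is credible under every structure. Under mandatory disclosure, $\max v$ is credible. Thus
$$
\operatorname{qcav}v(p)\le W(t_M)\le\operatorname{cav}v(p),\tag{3}
$$
and the two benchmarks attain the two bounds.

Provable good news also gives the sender a guarantee across all wary equilibria.

**Corollary 1.** *Let $M$ be strictly gapless, and suppose $\underline v\ge t$ throughout some $C\in M$. Then every wary equilibrium has a cap of at least $t$ and gives the sender at least $W(t)$.*

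*Proof.* Claim $C$ earns at least $t$, so $h_M(\lambda)\ge\min_C\lambda\ge t$ by (2). Apply Theorem 1. ∎

### 3.2 The example, continued

In Section 1.1 the only blind spot is $\{\delta_1\}$, so $h_M(\lambda)=\lambda_1$. For $t\ge1$, the vector $(0,2,2\min\{t,3\})$ majorizes $v\wedge t$ and touches it at the three displayed beliefs. These beliefs are affinely independent and average to the prior, so this is the only price supporting the capped problem.

By Corollary 1, every wary equilibrium has a cap of at least 1. Its cap is therefore $\lambda_1=2$, and its payoff is $W(2)=1$. The cap exceeds the value of the best news that the adviser can prove, which is 1.

Wariness cannot be dropped from part 2. The example has another equilibrium, with price $(0,2,0)$ and beliefs $(\frac12,\frac12,0)$ and $(\frac34,0,\frac14)$, in which product 2 is never sold. This split is not optimal under any positive cap. It is sustained by a buyer who, after an unexpected message, puts probability $\frac12$ on state 1 and buys nothing whenever the claim allows it. So a report that the state is certainly 2 is blamed partly on state 1, which is valuable to the adviser, although state 2 could produce it at no cost.

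## 4 Verifiability comparative statics

### 4.1 Harmless verifiability

Theorem 1 shows that gapless structures give the sender a limited form of commitment. The next result shows that no other structure passes even the weakest test of doing so.

**Theorem 2 (Harmless verifiability).** *The following are equivalent for a structure $M$.*

1. *In every problem, some equilibrium gives the sender at least $\operatorname{qcav}v(p)$.*
2. *In every problem, some wary equilibrium does so.*
3. *$M$ is gapless.*
4. *Some audit structure $M_{\mathcal K}$ satisfies $L_{M_{\mathcal K}}(\lambda)=L_M(\lambda)$ for every $\lambda$.*

*If they fail, there is a problem with a continuous payoff in which cheap talk attains the full-commitment value and every equilibrium under $M$ is strictly worse.*

The proof is in Appendix C. Provable good news makes some states more valuable than others, and so makes the receiver skeptical in a particular direction. A type with moderate news survives this skepticism only if she can prove that her news is no worse than it is. A type in a gap cannot. She disappears from the equilibrium path even though cheap talk could have used her.

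### 4.2 Comparative statics result

Say that $M''$ *dominates* $M'$ if, in every problem, each wary equilibrium under $M'$ is weakly worse for the sender than some wary equilibrium under $M''$.

**Theorem 3 (More verifiability).** *Let $M'$ be strictly gapless and let $M''$ be any structure. Then $M''$ dominates $M'$ if and only if $M''$ is gapless and $h_{M''}(\lambda)\ge h_{M'}(\lambda)$ for every $\lambda$.*

The proof is in Appendix C. For gapless structures the inequality says that $L_{M''}(\lambda)\supseteq L_{M'}(\lambda)$, which is Escudé's order applied in every direction. No condition on the payoff or the prior is attached. For example, shrinking a blind spot or adding an auditor never lowers the sender's best wary payoff.

### 4.3 Provable good news is not enough

One might hope to accommodate gaps by assuming, as Escudé does, that the sender can already prove news better than the prior. With three states this fails even for a monotone payoff.

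Let $\Omega=\{0,1,2\}$, with a uniform prior and $v(q)=\sqrt{\mathbb E_q[\omega]}$. Under $M'=\{\Delta,\{\delta_2\}\}$, the sender can prove news better than the prior. Revealing state 2 and pooling the others is a wary equilibrium, with payoff $2\sqrt2/3$.

Now add the claim $\{\delta_1\}$. By (2), $\lambda_k\ge\sqrt k$ for $k=1,2$. A non-degenerate on-path belief $\beta$ would be $\lambda$-lowest in $\Delta$. The highest state $k$ in its support would then satisfy $\lambda_k=v(\beta)<\sqrt k$, which is impossible. So every equilibrium reveals the state, and the payoff falls to $(1+\sqrt2)/3$.

### 4.4 Sender-optimal verifiability

**Corollary 2.** *The following are equivalent.*

1. *In every problem, some wary equilibrium under $M$ gives the sender $\operatorname{cav}v(p)$.*
2. *$M$ is complete.*
3. *$M$ is gapless and contains $\{\delta_\omega\}$ for every state $\omega$.*

*Proof.* Statement 1 says that $M$ dominates mandatory disclosure. By Theorem 3, this means that $M$ is gapless and $h_M(\lambda)=\max_\omega\lambda_\omega$ for all $\lambda$, which is completeness. That equality holds if $M$ contains every $\{\delta_\omega\}$. Conversely, applying it to the indicator of $\omega$ shows that $\{\delta_\omega\}\in M$. ∎

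By Example 4, any finite bound on the distortion of odds lets the sender attain her full-commitment value.

## 5 State-dependent preferences

Now let the receiver's best replies at $q$ generate a set $U(q)\subset\mathbb R^\Omega$ of state-contingent payoffs for the sender. The correspondence $U$ has non-empty convex values and a compact graph. Rewards are vectors $r(m)\in U(\beta(m))$, and the sender maximizes $\mathbb E[r(m)\cdot s]$. Equilibrium is otherwise unchanged. The full-commitment value is $\operatorname{cav}\hat u(p)$, where $\hat u(q)=\max_{r\in U(q)}r\cdot q$.

Call $M$ *universally harmless* if, for every such $U$ and every interior prior, each cheap-talk equilibrium is weakly worse for the sender than some equilibrium under $M$.

**Theorem 4 (All or nothing).**

1. *With two states, $M$ is universally harmless if and only if it is gapless.*
2. *With three or more states, $M$ is universally harmless if and only if it is cheap talk or complete.*
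3. *If $M$ is complete, then for every $U$ and interior $p$ some equilibrium gives the sender her full-commitment value.*

The proof is in Appendix D. It shows that, for any number of states, universal harmlessness is equivalent to the following condition on all $C\in M$, $q\in\Delta$ and $d\in\mathbb R^\Omega$:
$$
q\notin C\ \text{ and }\ d\cdot q<\max_C d\quad\Longrightarrow\quad q\in L_M(d).\tag{4}
$$

Gaplessness is the same condition with the minimum in place of the maximum. On a line the two coincide, because a claim that excludes $q$ lies to one side of it. In higher dimensions a claim can exclude $q$ and still extend to both sides of it. Condition (4) then spreads from one non-trivial claim to every belief and every direction.

## Appendix A. Prices and existence

I work in the model of Section 5. It contains that of Section 2 once numbers are identified with constant vectors. The inequality in (2) becomes $(\lambda-r(m))\cdot s\ge0$.

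### A.1 Proof of Lemma 1

If (2) holds, every plan yields at most $\mathbb E[\lambda\cdot s]=\lambda\cdot p$, and the given plan attains this bound.

Conversely, let $w(s)=\sup\{r(m)\cdot s:s\in C_m\}$, a bounded function. The supremum of the sender's payoff over plans is $\operatorname{cav}w(p)$. The concave function $\operatorname{cav}w$ has a supporting hyperplane at the interior point $p$. So some $\lambda$ satisfies $\lambda\cdot s\ge w(s)$ on $\Delta$ and $\lambda\cdot p=\operatorname{cav}w(p)$. An optimal plan has $\mathbb E[(\lambda-r(m))\cdot s]=0$, which forces equality on its support.

Averaging over the types that send an on-path message gives $(\lambda-r(m))\cdot\beta(m)=0$. Hence $\beta(m)$ is $(\lambda-r(m))$-lowest in $C_m$. ∎

### A.2 Constructing equilibria

A *pair* is a point $(q,r)$ with $r\in U(q)$. Given $\lambda$, a pair is *deterred* if $(\lambda-r)\cdot q\ge0$, and *tight* if equality holds. It *fits* a claim $C$ if $q$ is $(\lambda-r)$-lowest in $C$. A deterred pair that fits $C$ satisfies $(\lambda-r)\cdot s\ge0$ throughout $C$.

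**Lemma 3.** *Suppose that every claim in $M$ is fitted by a deterred pair. Suppose also that $p$ is a convex combination of the beliefs of tight pairs, each fitting some claim in $M$. Then $\lambda$ is the price of an equilibrium.*

*With state-independent preferences the equilibrium can be taken to be wary, and the two hypotheses read:*

- **(A)** *every $C\in M$ has a $\lambda$-lowest type $q$ with $\underline v(q)\le\lambda\cdot q$;*
- **(B)** $p\in\operatorname{conv}\{q\in L_M(\lambda):\lambda\cdot q\in V(q)\}$.

*Proof.* Give each tight pair in the combination its own message, consisting of a claim that it fits and a distinct label. Let the sender generate these beliefs with the given weights and send the corresponding messages. After any other message, take the belief and reward from a deterred pair fitting its claim. Bayes' rule and (2) hold. With constant reward vectors, every belief is $\lambda$-lowest in its claim. ∎

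### A.3 Proof of Lemma 2

Lemma 2 follows from Lemma 3 and the case $A=\emptyset$ of the next lemma. The general case is used in Appendix D.

**Lemma 4.** *For every finite set $A$ of pairs there is a $\lambda$ such that:*

1. *every claim in $M$ is fitted by a deterred pair;*
2. *every pair in $A$ is deterred;*
3. *$p$ is a convex combination of the beliefs of tight pairs, each of which lies in $A$ or fits some claim in $M$.*

*Proof.* After adding a constant, assume that all rewards lie in $[1,b]^\Omega$. Let $C_1,C_2,\dots$ be dense in $M$, and let $C_0=\Delta$. Fix $N$, let $J=\{0,\dots,N\}\sqcup A$, and take $B>2|J|b/\min_\omega p_\omega$. For $j\in A$, let $(q_j,r_j)$ denote the pair $j$ itself.

Consider the variables $\lambda\in[0,B]^\Omega$, $x\in[0,2]^J$ and $(q_j,r_j)\in C_j\times[1,b]^\Omega$ for $0\le j\le N$. Kakutani's theorem gives a point at which:

- $q_j$ is $(\lambda-r_j)$-lowest in $C_j$ and $r_j\in U(q_j)$, for $0\le j\le N$;
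- $x_j$ maximizes $x_j(r_j-\lambda)\cdot q_j$, for $j\in J$;
- $\lambda$ maximizes $\lambda\cdot z$, where $z=\sum_jx_jq_j-p$.

If $z_\omega>0$, then $\lambda_\omega=B$ and
$$
Bp_\omega\le\sum_jx_j\,\lambda\cdot q_j\le\sum_jx_j\,r_j\cdot q_j\le2|J|b,
$$
contrary to the choice of $B$. So $z\le0$, and $\sum_jx_j\le1$. As $x_j<2$, every pair $(q_j,r_j)$ is deterred, and those with $x_j>0$ are tight.

For $j=0$ this gives $\lambda\ge r_0\ge1$ in every coordinate, so $z\ge0$. Therefore $z=0$ and $\lambda\cdot p\le b$, which bounds $\lambda$ independently of $N$. The pair $(q_0,r_0)$ fits any member of $M$ containing $q_0$. Thus statements 2 and 3 hold, and statement 1 holds for $C_1,\dots,C_N$.

By Carathéodory's theorem, $n$ pairs suffice in statement 3. Let $N\to\infty$ along a subsequence on which $\lambda$, these pairs, their weights and the claims they fit all converge. Being deterred, being tight and fitting a claim are closed conditions, so statements 2 and 3 hold in the limit. Given $C\in M$, choose $j(N)\le N$ with $C_{j(N)}\to C$. A limit point of the corresponding pairs is deterred and fits $C$. ∎

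## Appendix B. Proof of Theorem 1

### B.1 Preliminaries

Let $\Lambda(t)$ be the set of prices supporting the capped problem:
$$
\Lambda(t)=\{\lambda:\ \lambda\cdot q\ge(v\wedge t)(q)\text{ for all }q\in\Delta,\ \ \lambda\cdot p=W(t)\}.
$$
It is convex, and it is non-empty because $p$ is interior. Since $W$ is 1-Lipschitz, $\Lambda$ has a closed graph. For $t\ge v(p)$, its elements satisfy $\lambda_\omega\ge\inf v$ and $\lambda\cdot p\le\max v$, so they are bounded uniformly in $t$.

Raising the capped payoff to $t$ on $C$ leaves the value unchanged exactly when some $\lambda$ with $\lambda\cdot p=W(t)$ majorizes the raised payoff. Hence
$$
t\text{ is credible}\iff h_M(\lambda)\ge t\text{ for some }\lambda\in\Lambda(t).\tag{5}
$$
The cap $v(p)$ is credible, using the constant price $v(p)$. By (5), the credible caps in $[v(p),\infty)$ form a compact set. So $t_M$ exists, and
$$
v(p)\le W(t_M)\le t_M.\tag{6}
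$$

### B.2 Part 1

Write $t=t_M$ and $h=h_M$.

**Claim.** *There are $\lambda\in\Lambda(t)$ with $h(\lambda)=t$ and a sequence $(t_k,\lambda_k)\to(t,\lambda)$ with $\lambda_k\in\Lambda(t_k)$ and $h(\lambda_k)<t_k$.*

To prove the claim, take $t_k>t$ converging to $t$, and $\lambda_k\in\Lambda(t_k)$. These caps are not credible, so $h(\lambda_k)<t_k$. A subsequence converges to some $\lambda^+\in\Lambda(t)$ with $h(\lambda^+)\le t$. If equality holds, take $\lambda=\lambda^+$.

Otherwise, use (5) to pick $\lambda^*\in\Lambda(t)$ with $h(\lambda^*)\ge t$. Let $\lambda$ be the first point on the segment from $\lambda^+$ to $\lambda^*$ at which $h=t$. Replace the sequence by earlier points of the segment converging to $\lambda$, with $t_k=t$. This proves the claim.

I now verify (A) and (B) for this $\lambda$.

*Condition (A).* Fix $C\in M$, and let $q_k$ be $\lambda_k$-lowest in $C$. Then
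$$
\min\{v(q_k),t_k\}\le\lambda_k\cdot q_k\le h(\lambda_k)<t_k,
$$
so $\underline v(q_k)\le v(q_k)\le\lambda_k\cdot q_k$. Any limit point $q$ is $\lambda$-lowest in $C$. Lower semi-continuity gives $\underline v(q)\le\lambda\cdot q$.

*Condition (B).* As $v\wedge t$ is upper semi-continuous, the capped problem has an optimal split $p=\sum_i\alpha_iq_i$ with finitely many positive weights. Since $\lambda\in\Lambda(t)$, we have $\lambda\cdot q_i=(v\wedge t)(q_i)$ for each $i$.

The segment $[p,q_i]$ is covered by the closed sets $\{q:\underline v(q)\le\lambda\cdot q\}$ and $\{q:v(q)\ge\lambda\cdot q\}$. The first contains $p$, by (6), and the second contains $q_i$. So they meet at some $q_i'=p+\theta_i(q_i-p)$ with $\theta_i\in[0,1]$, and there $\lambda\cdot q_i'\in V(q_i')$.

Both $\lambda\cdot p$ and $\lambda\cdot q_i$ are at most $t=h(\lambda)$. Since $M$ is gapless, $q_i'\in L_M(\lambda)$. If some $\theta_i=0$, (B) is immediate. Otherwise $p$ is the average of the $q_i'$ with weights proportional to $\alpha_i/\theta_i$.

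Lemma 3 now gives a wary equilibrium with payoff $\lambda\cdot p=W(t_M)$. ∎

### B.3 Part 2

Take a wary equilibrium with price $\lambda$, and let $t=h_M(\lambda)$. If $\lambda\cdot q<t$, then $q$ is the only $\lambda$-lowest type in some claim. The receiver's belief after that claim is $q$, so (2) gives $\underline v(q)\le\lambda\cdot q$.

The set of such $q$ is relatively open in $\Delta$. By (1), $v(q)\le\lambda\cdot q$ on this set as well. Therefore $\lambda\cdot q\ge(v\wedge t)(q)$ on all of $\Delta$, and $\lambda\cdot p\ge W(t)$.

For an on-path message, $\lambda\cdot\beta(m)=r(m)\le v(\beta(m))$ and $\lambda\cdot\beta(m)=\min_{C_m}\lambda\le t$. Thus
$$
W(t)\le\lambda\cdot p=\mathbb E[\lambda\cdot\beta(m)]\le\mathbb E[(v\wedge t)(\beta(m))]\le W(t).
$$
So the receiver's beliefs solve the capped problem, the sender obtains $W(t)$, and $\lambda\in\Lambda(t)$. By (5), $t$ is credible, and hence $W(t)\le W(t_M)$. ∎

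## Appendix C. Proofs of Theorems 2 and 3

Distances are in the supremum norm, so they are at most 1 on $\Delta$.

The following construction is used here and in Appendix D. Let $q$ be interior, and let $d\ne0$ satisfy $d\cdot q=0$. Every neighborhood of $q$ contains a set $Q\ni q$ of $n-1$ affinely independent interior beliefs on which $d$ vanishes. Let the prior $p$ be their average, and call $(Q,p)$ a *test* for $(q,d)$. Affinely independent beliefs are linearly independent, so a test has two properties:

- the only distribution on $Q$ with mean $p$ is uniform;
- every vector that vanishes on $Q$ is a multiple of $d$.

### C.1 Proof of Theorem 2

Theorem 1 and (3) give $3\Rightarrow2$, and $2\Rightarrow1$ is trivial. For $3\Rightarrow4$, take $\mathcal K=M$: both structures are gapless and have the same function $h$. For $4\Rightarrow3$, note that $h_M(\lambda)$ is the maximum of $\lambda$ on $L_M(\lambda)$, so gaplessness depends only on the sets $L_M(\lambda)$.

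It remains to prove $1\Rightarrow3$ and the final assertion. Suppose $M$ is not gapless. Then there are an interior $q$, a vector $d$ and a claim $K\in M$ with $d\cdot q<\min_Kd$ and $q\notin L_M(d)$. Subtract a constant so that $d\cdot q=0$. Take a test $(Q,p)$ for $(q,d)$, and let
$$
\underline v(x)=v(x)=d\cdot x-\varepsilon\operatorname{dist}(x,Q),\qquad 0<\varepsilon<\min_Kd .
$$

Any distribution of receiver beliefs with mean $p$ yields $-\varepsilon\,\mathbb E[\operatorname{dist}(\beta,Q)]\le0$. As $v=0$ on $Q$, the cheap-talk and full-commitment values both equal 0.

Suppose an equilibrium under $M$ yields 0. Its receiver beliefs are then uniform on $Q$. By Lemma 1, its price vanishes on $Q$, so $\lambda=\sigma d$ for some $\sigma$. Since $v>0$ on $K$, (2) gives $\min_K\lambda>0$, so $\sigma>0$. But $q$ is an on-path belief, so $q\in L_M(\lambda)=L_M(d)$, a contradiction. ∎

### C.2 Proof of Theorem 3

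Suppose $M''$ is gapless and $h_{M''}\ge h_{M'}$. By (5), $t_{M''}\ge t_{M'}$ in every problem. By Theorem 1, wary equilibria under $M'$ yield at most $W(t_{M'})$, and one under $M''$ yields $W(t_{M''})\ge W(t_{M'})$.

Conversely, suppose $M''$ dominates $M'$. Statement 2 of Theorem 2 holds for $M'$, and hence for $M''$. So $M''$ is gapless.

Suppose that $h_{M''}(d)<h_{M'}(d)$ for some $d$. Choose a set $Q$ of $n$ affinely independent interior beliefs satisfying
$$
h_{M''}(d)<d\cdot q<h_{M'}(d).
$$
Let $p$ be their average, and let $\underline v(x)=v(x)=d\cdot x-\operatorname{dist}(x,Q)$. Under $M'$, the price $d$ satisfies (A) and (B), so a wary equilibrium yields $d\cdot p$.

An equilibrium under $M''$ that yields at least $d\cdot p$ must have receiver beliefs uniform on $Q$. Its price agrees with $d$ on $Q$, and so equals $d$. Lemma 1 then gives $Q\subseteq L_{M''}(d)$, contrary to $d\cdot q>h_{M''}(d)$. ∎

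## Appendix D. Proof of Theorem 4

### D.1 Universal harmlessness implies (4)

The hypotheses of (4) are open in $q$, and $L_M(d)$ is closed. So it suffices to consider an interior $q\notin C$. Normalize $d\cdot q=0<\max_Cd$.

Take a test $(Q,p)$ for $(q,d)$ with $Q\cap C=\emptyset$. Let $\varphi:\Delta\to[0,1]$ be continuous, equal to 1 on $Q$ and to 0 on $C$. Fix $0<\varepsilon<\max_Cd$, and let $U(x)=\{u(x)\}$, where
$$
u(x)=\varphi(x)\big[(d\cdot x)\mathbf 1-d\big]-\varepsilon\operatorname{dist}(x,Q)\,\mathbf 1 .
$$
Then $u(x)\cdot x=-\varepsilon\operatorname{dist}(x,Q)$, and $u=-d$ on $Q$.

Under cheap talk, let the sender split the prior uniformly over $Q$ and announce the result, with unused labels leading to belief $q$. Every message earns $-d$, so this is an equilibrium with payoff 0.

By hypothesis, some equilibrium under $M$ yields at least 0. By Bayes' rule its payoff is $\mathbb E[u(\beta)\cdot\beta]$, so its receiver beliefs are uniform on $Q$. By Lemma 1, its price vanishes on $Q$, so $\lambda=\sigma d$.

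The reward for claim $C$ is at least $-\varepsilon$ in every state. Applying (2) at a maximizer of $d$ on $C$ gives $\sigma\max_Cd\ge-\varepsilon$, so $\sigma>-1$. The on-path belief $q$ is lowest in its claim for the vector $\lambda-u(q)=(\sigma+1)d$. Hence $q\in L_M(d)$.

### D.2 Condition (4) implies universal harmlessness

Take a cheap-talk equilibrium with price $\lambda^0$. Subtracting $\lambda^0$ from every payoff vector shifts the payoffs of all plans by $\lambda^0\cdot p$, so we may assume $\lambda^0=0$. Let $A$ be the set of on-path pairs $(\beta(m),r(m))$. Each $(q,r)\in A$ has $r\le0$ and $r\cdot q=0$, and the beliefs in $A$ average to $p$. We need an equilibrium under $M$ with non-negative payoff.

Suppose first that every $C\in M$ admits a pair $(x,r)$ with $x\in C$ and $r\cdot s\le0$ throughout $C$. Use these pairs off path, and send each pair in $A$ with any claim containing its belief and a distinct label. By Lemma 1, this is an equilibrium with price 0.

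Otherwise some $C\in M$ admits no such pair. In particular, $C$ contains none of the beliefs in $A$. Apply Lemma 4 to $A$, obtaining $\lambda$. The pairs in $A$ are deterred, so $\lambda\cdot p\ge0$. The reward of the deterred pair fitting $C$ has positive expectation at some type in $C$, so $\max_C\lambda>0$.

If $(q,r)\in A$ is tight, then $\lambda\cdot q=0<\max_C\lambda$. By (4), $q$ is $\lambda$-lowest in some $C'\in M$. For $s\in C'$ we have $\lambda\cdot s\ge0\ge r\cdot s$, with equalities at $q$. So $(q,r)$ fits $C'$. Both hypotheses of Lemma 3 therefore hold, and there is an equilibrium with payoff $\lambda\cdot p\ge0$.

### D.3 Parts 1 and 2

With two states, the hypotheses of (4) are together equivalent to $d\cdot q<\min_Cd$. So (4) is gaplessness, which proves part 1.

Let $n\ge3$. Cheap talk satisfies (4) vacuously, and complete structures satisfy it trivially. Suppose now that $M\ne\{\Delta\}$ satisfies (4). Call an interior belief *excluded* if some claim in $M$ omits it. At least one interior belief is excluded.

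*An excluded belief $q$ lies in $L_M(d)$ for every $d$.* This is clear for constant $d$. Otherwise take $C\in M$ with $q\notin C$. The vectors $e$ with $e\cdot q<\min_Ce$ form a non-empty open set. As $n\ge3$, we can choose one outside the span of $\mathbf 1$ and $d$. There is then a $z$ with
$$
\mathbf 1\cdot z=0,\qquad d\cdot z=e\cdot z=1.
$$
For small $\eta>0$, the point $x=q+\eta z$ is a belief with $e\cdot x<\min_Ce$. By (4), $x$ is $e$-lowest in some $C'\in M$. This claim omits $q$, since $e\cdot q<e\cdot x$. It contains $x$, and $d\cdot x>d\cdot q$. A second application of (4) gives $q\in L_M(d)$.

*Every interior belief $q'$ is excluded.* Let $q$ be excluded. If $q'\ne q$, choose $d$ with $d\cdot q'<d\cdot q$. A claim in which $q$ is $d$-lowest omits $q'$.

So each $L_M(d)$ contains all interior beliefs. Being closed, it equals $\Delta$. This proves part 2.

### D.4 Part 3

The function $\hat u$ is upper semi-continuous, so the commitment problem has an optimal split $p=\sum_i\alpha_iq_i$ with finitely many positive weights. Choose $r_i\in U(q_i)$ attaining $\hat u(q_i)$. Let $\lambda$ majorize $\hat u$, with $\lambda\cdot p=\operatorname{cav}\hat u(p)$.

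At this price every pair is deterred, and each $(q_i,r_i)$ is tight. By completeness, $q_i\in L_M(\lambda-r_i)$, so $(q_i,r_i)$ fits some claim. For any $C\in M$, Kakutani's theorem applied to
$$
(q,r)\mapsto\Big(\operatorname*{arg\,min}_{s\in C}\,(\lambda-r)\cdot s\Big)\times U(q)
$$
gives a pair fitting $C$. Lemma 3 yields an equilibrium with payoff $\operatorname{cav}\hat u(p)$. ∎
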